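# Optimal Box Partitions and the Necessity of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning methods restrict their search to decision trees. In dimension three or more, this can increase the number of cells polynomially. We prove that every efficient method must accept a loss of this kind. Suppose that a sample is classified without error by a partition into $k$ axis-parallel boxes. In dimension three, it is NP-hard to find an error-free partition with $k^{4/3-\varepsilon}$ boxes, so the exponent $4/3$ attained by optimal dyadic decision trees is the best possible. In large fixed dimension $d$, it is NP-hard to find a partition with $k^{d^\alpha}$ boxes that does noticeably better than guessing, where $\alpha>0$ is an absolute constant. The same exponents bound from below the sample size of efficient estimators returning no more cells than observations, whereas $O(k\log k)$ observations suffice for exhaustive search.

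## 1 Introduction

This work asks how well the best partition of the input space into axis-parallel boxes can be approximated in polynomial time. Such a partition is easy to interpret: each input satisfies exactly one rule, and each rule is a list of thresholds. Its statistical complexity is governed by the number of boxes. Neither property requires the boxes to be the leaves of a tree, and trees are used because they can be searched. We show that the resulting loss is, in a precise sense, unavoidable.

CART [5] grows its tree greedily. Following Donoho [9], Blanchard, Schäfer, Rozenholc and Müller [4] showed that a penalized empirical loss can be minimized exactly over dyadic trees, in nearly linear time for fixed dimension. Their optimal dyadic decision tree (ODT) satisfies oracle inequalities. Trees with arbitrary cut positions can also be optimized in polynomial time in fixed dimension [6, 15], and have similar guarantees [6, 22]. In all of these results the oracle is itself a tree.

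In the plane this hardly matters, since any partition into $k$ rectangles is refined by a tree with at most $2k$ leaves [3]. In dimension three, on the order of $k^{4/3}$ leaves may be needed, and $O(k^{(d+1)/3})$ suffice in dimension $d\ge3$ [13]. Chatterjee and Goswami [6] use refinement bounds to compare optimal trees with general partitions, and expect direct optimization over the latter to be hard. Exact versions of the problem are indeed NP-hard [8, 18]. This leaves open whether some algorithm, not based on trees, comes within a constant or logarithmic factor of the best partition. The known inapproximability results for trees, such as [12, 16], do not settle the question, because they require the dimension to grow with the input.

We show that no such algorithm exists unless P = NP. In dimension three we determine the best achievable exponent, and ODT attains it. We then show that the exponent grows at least as a power of the dimension, even if the algorithm may misclassify almost half of the sample. To our knowledge, these are the first polynomial inapproximability results for box partitions in fixed dimension. They hold even when the good partition consists of dyadic cells.

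Several ingredients come from earlier work. The periodic arrangement of thin rods in dimension three is the one used to bound the size of binary space partitions from below [13, 19]. Composing a small partition with itself is a standard way of separating subcube partitions from decision trees [17, 21]; stronger separations are in [1, 11]. Our level-by-level estimate follows the pattern of lower bounds for recursive majority [14]. Those arguments bound the size of trees. Our task is to bound the size of *all* partitions, on samples that cannot be efficiently distinguished from samples having a small one. We do so by showing that any economical partition reveals a solution of a constraint satisfaction problem.

Section 2 fixes the setting, records what trees achieve, and states the hardness results. Section 3 derives their statistical consequences, and Section 4 discusses their limits. The theorems are proved in the appendix.

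## 2 Approximation: Setup and hardness

We consider a sample $(X_i,Y_i)_{i=1,\dots,n}$ in $[0,1)^d\times\{0,1\}$, with repetitions allowed. The dimension $d$ is fixed, and the degree of a polynomial running time may depend on it.

### 2.1 Box partitions and trees

A *box* is a product of intervals. A *rule set* is a finite family of pairwise disjoint boxes, each carrying a label. It is a *box partition* if the boxes cover $[0,1)^d$. Its *size* $|\Pi|$ is the number of boxes. Its *error* $\mathrm{err}(\Pi)$ is the fraction of sample points that do not lie in a box carrying their label.

A rule set is *dyadic* if all sides have the form $[i2^{-j},(i+1)2^{-j})$. A box partition is a *tree* if it is obtained by recursive axis-parallel cuts, and a *dyadic tree* if all these cuts are made at midpoints.

A dyadic box partition need not be a tree. Write $0$ and $1$ for the two halves of $[0,1)$, and $*$ for the whole interval. The five boxes

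$$(1,0,*),\quad(*,1,0),\quad(0,*,1),\quad(0,0,0),\quad(1,1,1)\tag{1}$$

partition the cube, and every axis-parallel cut crosses one of the first three. All our constructions are built from this example.

### 2.2 What trees achieve

For the classification loss, ODT minimizes

$$\mathrm{err}(\Pi)+\gamma|\Pi|\tag{2}$$

over dyadic trees of resolution $K$, that is, with all sides at least $2^{-K}$. The following observation combines known refinement bounds with the usual dyadic decomposition of an interval.

**Proposition 1.** *Let $d\ge3$ and $K\ge1$, and let $Z$ be the set of centers of the grid cells of side $2^{-K}$. For every box partition of size $k$, some dyadic tree of resolution $K$ and size at most $C_dK^dk^{(d+1)/3}$ gives the same labels to $Z$. For $d=3$ and a rule set of size $k$, the same holds on the covered points of $Z$, with size at most $CK^3k^{3/2}$.*

*Proof.* By [13], the partition is refined by a tree with $O(k^{(d+1)/3})$ leaves. For a rule set, replace each box by a small closed neighborhood of the bounding box of the centers it contains. The bound of [19] for axis-parallel rectangles in dimension three, applied to the faces, gives a suitable tree with $O(k^{3/2})$ leaves. In both cases the cuts can be moved to multiples of $2^{-K}$ without changing the side on which any center falls.

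An interval with such endpoints is the disjoint union of its maximal dyadic subintervals, of which there are at most $2K$. Decompose each leaf into the products of these intervals. We claim that the result is a dyadic tree, by induction on the number of cuts. When a side is cut at $\theta$, its decomposition changes only by repeated halving of the interval containing $\theta$ in its interior. Every affected cell is therefore refined by midpoint cuts. □

Replacing coordinates by their ranks places any sample on such a grid, with $K=\lceil\log_2n\rceil$. Hence, if $k$ boxes suffice for zero error, ODT with a small $\gamma$ finds $O(k^{(d+1)/3}\log^dn)$ boxes that do. The slower exact search over all trees [15] removes the logarithms.

### 2.3 Hardness of approximation

In dimension three, both exponents of Proposition 1 are optimal among all polynomial-time algorithms.

**Theorem 1.** *Let $d=3$ and $0<\varepsilon<1/3$. Given a sample and an integer $k$, it is NP-hard to distinguish between the following cases.*

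- ***Yes:*** *some dyadic box partition of size at most $k$ has error $0$.*
- ***No:*** *every box partition of size at most $k^{4/3-\varepsilon}$ has error at least $k^{-\varepsilon}$.*

*The same holds with rule sets in place of box partitions and $3/2$ in place of $4/3$.*

Our main result shows that no single exponent works in all dimensions.

**Theorem 2.** *There are absolute constants $\alpha>0$ and $d_0$ such that the following holds for every fixed $d\ge d_0$. Given a sample and an integer $k$, it is NP-hard to distinguish between the following cases.*

- ***Yes:*** *some dyadic box partition of size at most $k$ has error $0$.*
- ***No:*** *every box partition of size at most $k^{d^\alpha}$ has error at least $\frac12-d^{-\alpha}$.*

**Remarks and comments.**

- In the No cases, the boxes have arbitrary endpoints and an arbitrary arrangement. Theorem 1 extends to every $d\ge3$ by adding constant coordinates.
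- Take $\gamma=k^{-4/3}$ in Theorem 1. The minimum of (2) over dyadic box partitions is at most $k^{-1/3}$ in the Yes case and at least $k^{-\varepsilon}$ in the No case. Thus the criterion that [4] minimizes exactly becomes inapproximable within a polynomial factor once the same cells may be arranged freely.
- Together with Proposition 1, Theorem 2 shows that the best exponent achievable in polynomial time is $d^{\Theta(1)}$, unless P = NP.

### 2.4 Principle of the reductions

Divide each axis into short intervals and color them $0$ or $1$. Every coloring produces a partition through the pattern (1), in which rods of three directions pass each other without meeting. Conversely, disjoint rods of three directions determine a coloring. We place sample points so that covering them by rods amounts to satisfying a formula. If this is impossible, some box must end in all three directions. Repeating the configuration periodically turns this local failure into a polynomial number of boxes.

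For Theorem 2 we compose a six-coordinate version of this construction with itself $h$ times. In the Yes case, each box constrains $3^h$ coordinates. In the No case, an accurate partition must constrain on the order of $(3+\delta)^h$ coordinates on average, for a constant $\delta>0$. Periodic repetition converts these numbers into exponents.

## 3 Statistical consequences

Let $\mathcal P_k$ be the set of distributions of $(X,Y)$ under which $Y$ is almost surely the label given to $X$ by a dyadic box partition with at most $k$ boxes and all sides at least $1/k$.

A *partitioning estimator* receives $k$ and an i.i.d. sample of size $n\ge k$, may be randomized, and returns a box partition $\widehat\Pi$ with at most $n$ boxes. We say that it *achieves exponent $a$* if there is a constant $C$ such that

$$\sup_{P\in\mathcal P_k}E\big[P(\widehat\Pi(X)\ne Y)\big]\le C\,\frac{k^a}{n}\qquad\text{for all }n\ge k\ge2.\tag{3}$$

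**Theorem 3.** *Let $d\ge3$.*

1. *Exhaustive search achieves every exponent $a>1$.*
2. *ODT achieves every exponent $a>(d+1)/3$.*
3. *Unless NP = RP, no polynomial-time partitioning estimator achieves an exponent $a<4/3$. If $d\ge d_0$, none achieves an exponent $a<d^\alpha$.*

**Comments.** The oracle inequality of [4] therefore cannot be extended from dyadic trees to dyadic box partitions by any efficient partitioning estimator, even for noiseless labels. In dimension three, the optimal exponent is $1$ without computational constraints and $4/3$ with them, and ODT attains the latter.

The form of the output matters. Aggregating specialized predictors, one for each cell [7, 10], competes efficiently with all partitions up to logarithmic factors, but does not return a small partition. Theorem 3 measures the cost of asking for one.

## 4 Discussion

ODT makes two restrictions in order to search exactly: it cuts at midpoints, and it arranges its cells in a tree. The first costs only logarithmic factors in fixed dimension. The second costs a polynomial, and we have shown that every efficient partitioning method pays a polynomial too, with the same exponent in dimension three.

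We have not determined the exponent for $d\ge4$. The constant $\alpha$ comes from the PCP theorem and is very small, so Theorem 2 gives no useful numerical bound in moderate dimension. Our hard samples also have highly non-uniform designs. Whether similar bounds hold for a fully labeled lattice is open.

## A Proofs of the theorems

We use the PCP theorem [2] in the following form. There is $\eta_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses.

Both reductions start from the following problem, in which the index $i$ ranges over $\mathbb Z_3$. Let $V$ be a set of *names*, including two special names $\mathsf T$ and $\mathsf F$. A *coloring* consists of three maps $\chi_i:V\to\{0,1\}$. A *constraint* is a pair $c=(u,\Lambda)$ with $u\in V^3$ and $\Lambda\subseteq\mathbb Z_3$. It is satisfied if

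$$\chi_i(u_i)=1\quad\text{and}\quad\chi_{i+1}(u_{i+1})=0\qquad\text{for some }i\in\Lambda.$$

As in (1), these two equalities hold for exactly one $i\in\mathbb Z_3$ when the three colors $\chi_i(u_i)$ are not all equal, and for no $i$ otherwise.

A *system* consists of three *anchors* and a list of $q$ *triples*, with repetitions allowed.

- Anchor $i$ has $\Lambda=\{i\}$, $u_i=\mathsf T$ and $u_{i+1}=u_{i+2}=\mathsf F$. Together, the anchors say that $\chi_i(\mathsf T)=1$ and $\chi_i(\mathsf F)=0$ for all $i$.
- A triple has $\Lambda=\mathbb Z_3$. It says that its three colors are not all equal.

By adding unused names, we may assume that $V=\mathbb Z_N$ with $N$ a power of two.

**Lemma 1.** *For $\eta=\eta_0/50$, it is NP-hard to distinguish satisfiable systems (Yes) from systems in which every coloring that satisfies the anchors violates at least $\eta q$ triples (No).*

*Proof.* The names are $\mathsf T$, $\mathsf F$ and the literals. For a clause $l_1\vee l_2\vee l_3$, introduce a fresh variable $e$ and the triples $(l_1,l_2,e)$ and $(\bar e,l_3,\mathsf F)$. Under a truth assignment, some value of $e$ satisfies both triples exactly when the clause is true.

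For each of the four variables $v$ involved, add twelve consistency triples. They have $v$ in position $i$, $\bar v$ in position $j\ne i$, and $\mathsf T$ or $\mathsf F$ in the remaining position. Given the anchors, they say that $\chi_i(v)\ne\chi_j(\bar v)$ for all $i\ne j$. Equivalently, the three maps agree on $v$ and give the opposite color to $\bar v$.

Each clause thus contributes a group of 50 triples. A satisfying assignment yields a coloring that satisfies them all. Conversely, if a coloring satisfies the anchors, the assignment $v\mapsto\chi_0(v)$ satisfies every clause whose whole group is satisfied. □

The next lemma recovers a coloring from disjoint rods.

**Lemma 2.** *Let $\mathcal C$ be a subfamily of a system, containing the anchors. For each $c\in\mathcal C$ let $I_c\subset\mathbb Z_3$ have at most two elements, with $I_c=\{i,i+1\}$ for anchor $i$. Suppose that $I_c=I_{c'}$ whenever $c$ and $c'$ have the same names in all positions of $I_c\cap I_{c'}$. Then every $I_c$ has exactly two elements, and some coloring satisfies all of $\mathcal C$.*

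*Proof.* If $I_c\subseteq\{j\}$, then $I_c$ is disjoint from the set $\{j+1,j+2\}$ of anchor $j+1$. The hypothesis would make these two sets equal, which is impossible. So $I_c=\{o_c,o_c+1\}$ for a unique $o_c$, and $o_c$ belongs to the list $\Lambda$ of $c$.

Put $\chi_j(v)=1$ exactly when some $c\in\mathcal C$ has $o_c=j$ and name $v$ in position $j$. Let $c=(u,\Lambda)\in\mathcal C$ and $i=o_c$. Then $\chi_i(u_i)=1$. If $\chi_{i+1}(u_{i+1})$ were $1$, some $c'$ would have $I_{c'}=\{i+1,i+2\}$ and the same name as $c$ in position $i+1$. This contradicts the hypothesis, so $c$ is satisfied. □

In both constructions, each axis is divided into equal intervals, indexed lexicographically by strings of digits. The first digit ranges over $[m]=\{0,\dots,m-1\}$, and $\xi(\cdot)$ denotes the midpoint of the interval with the given index. All digit ranges have sizes that are powers of two, so fixing initial digits defines a dyadic interval.

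Given a vector $b$ of first digits, we say that a box *ends in direction $j$ at $b$* if its $j$-th side contains some, but not all, of the midpoints with first digit $b_j$. For a given box and direction, this happens for at most two values of $b_j$.

### Proof of Theorem 1

**The sample.** Take a system as in Lemma 1. On axis $i$ use the digits

$$(b_i,u_i,s_i,r_i,t_i)\in[m]\times V\times\mathbb Z_2\times[m]\times\mathbb Z_2 .$$

Consider every $(b,r)\in[m]^3\times[m]^3$, every constraint $(u,\Lambda)$, and every $s,t\in\mathbb Z_2^3$ for which $t_i+s_i+s_{i+1}$ takes a common value $y$ over $i\in\Lambda$. Include the point with coordinates $\xi(b_i,u_i,s_i,r_i,t_i)$ and give it label $y$. There are at most $64(q+3)$ points for each $(b,r)$.

Set $k=25N^3m^3$. Choose a power of two $m$, polynomial in $N+q$, so large that

$$k^{4/3-\varepsilon}\le m^4/48\qquad\text{and}\qquad k^\varepsilon\ge128(q+3).$$

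**Yes case.** Let $\chi$ satisfy the system. For each $i$, take all boxes obtained by:

- fixing the five digits of axis $i$, with $\chi_i(u_i)=1$;
- fixing the first three digits of axis $i+1$, with $\chi_{i+1}(u_{i+1})=0$;
- leaving the third axis free.

Label such a box by $t_i+s_i+s_{i+1}$. There are at most $24N^2m^3$ of them. Add, with label $0$, the at most $N^3m^3$ boxes that fix $(b_i,u_i)$ on all three axes with three equal colors.

By (1), these boxes form a dyadic partition, of size at most $k$. Every sample point lies in a box of the first kind whose index $i$ belongs to $\Lambda$. The error is therefore zero.

**No case.** Let $\Pi$ have at most $m^4/48$ boxes. Call $(b,r)$ *spoiled* if some box has both of the following properties:

- it ends in all three directions at $b$;
- for some $i\in\mathbb Z_3$, $v\in V$ and $\sigma\in\mathbb Z_2$, its $i$-th side contains exactly one of $\xi(b_i,v,\sigma,r_i,0)$ and $\xi(b_i,v,\sigma,r_i,1)$.

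For a given box and a given $i$, there are at most two choices of $(b_i,r_i)$, four choices of the other entries of $b$, and $m^2$ choices of the other entries of $r$. Each box thus spoils at most $24m^2$ pairs, and at least $m^6/2$ pairs are unspoiled.

Suppose that all sample points of an unspoiled pair are classified correctly. For a constraint $c$, let $p_c$ be its point with $s=t=0$, and let $R_c$ be the box containing $p_c$. Let $I_c$ be the set of directions in which $R_c$ ends at $b$. We verify the hypotheses of Lemma 2.

Flipping all three digits $t_i$ of $p_c$ gives a sample point with the opposite label, which lies outside $R_c$. So $R_c$ has the second property above, and hence $|I_c|\le2$.

For anchor $i$, flipping $s_i$ alone or $s_{i+1}$ alone also gives a sample point with the opposite label. Hence $I_c=\{i,i+1\}$.

Finally, suppose that $c$ and $c'$ have the same names on $I_c\cap I_{c'}$. The point that agrees with $p_c$ on $I_c$ and with $p_{c'}$ elsewhere lies in both $R_c$ and $R_{c'}$. These boxes are therefore equal, and $I_c=I_{c'}$.

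Lemma 2 now shows that the system is satisfiable, a contradiction. So every unspoiled pair contributes an error, and

$$\mathrm{err}(\Pi)\ge\frac1{128(q+3)}\ge k^{-\varepsilon}.$$

**Rule sets.** Omit the digits $r_i,t_i$ and use the labels $s_i+s_{i+1}$. In the Yes case, boxes of the first kind already cover the sample, and there are at most $k=12N^2m^2$ of them.

In the No case, call $b$ spoiled if some box ends in all three directions at $b$. Each box spoils at most eight values of $b$, so a rule set with at most $m^3/16$ boxes leaves half of them unspoiled. For an unspoiled $b$, the bound $|I_c|\le2$ holds by definition, and the rest of the argument is unchanged. It remains to choose $m$ with $k^{3/2-\varepsilon}\le m^3/16$ and $k^\varepsilon\ge128(q+3)$. □

### Proof of Theorem 2

Define $\alpha$ by $6^{3\alpha}=1+\eta/30$, and put $d_0=\lceil5^{1/\alpha}\rceil$. Let $D=6^h$ satisfy $D\le d<6D$. We work in dimension $D$ and set the remaining coordinates to zero.

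For finite sets $A$ and $J$, a *selector* on $A^J$ is a map $S:A^J\to2^J$ such that $S(z')=S(z)$ whenever $z'$ agrees with $z$ on $S(z)$. It describes a partition into subcubes, the cell of $z$ being obtained by fixing the coordinates in $S(z)$. Every selector satisfies

$$z\text{ and }z'\text{ agree on }S(z)\cap S(z')\quad\Longrightarrow\quad S(z)=S(z').\tag{4}$$

Indeed, some $z''$ then agrees with $z$ on $S(z)$ and with $z'$ on $S(z')$.

**Step 1: the sample.** Take a system as in Lemma 1. Let $\mu$ be the distribution on its constraints that gives probability $3/10$ to each anchor and $1/(10q)$ to each triple.

Identify the $D$ coordinates with the leaves of a complete 6-ary tree of height $h$. The children of each internal node are three *keys* $\kappa_0,\kappa_1,\kappa_2$ and three *payloads* $\pi_0,\pi_1,\pi_2$. Write

$$O_i=\{\kappa_i,\kappa_{i+1},\pi_i\}.$$

Define the groups $G_0=\mathbb Z_2$ and $G_{\ell+1}=V\times G_\ell$. We assign random values to the nodes from the top down, with values in $G_\ell$ at depth $\ell$.

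The root receives a uniform label $Y\in G_0$. An internal node at depth $\ell$ with value $a$ draws $c=(u,\Lambda)\sim\mu$ and six independent uniform elements $s_i,t_i'$ of $G_\ell$. It gives the value $(u_i,s_i)$ to $\kappa_i$ and the value $(0,t_i)$ to $\pi_i$, where

$$t_i=\begin{cases}a-s_i-s_{i+1},&i\in\Lambda,\\ t_i',&i\notin\Lambda.\end{cases}\tag{5}$$

Let $x\in G_h^D$ be the vector of leaf values. Put

$$w=3^h,\qquad Q=|G_h|,\qquad m=2^DQ^w,\qquad k=m^{w+1}.$$

Order $G_h$ arbitrarily and use the digits $[m]\times G_h$ on each axis. Draw $b$ uniformly from $[m]^D$, independently of everything else, and let $X(b,x)$ have coordinates $\xi(b_j,x_j)$.

The distribution $\mu$ can be generated by a uniform choice among $10q$ items. The sample lists $(X(b,x),Y)$ once for each outcome of all these uniform choices. Its size is polynomial for fixed $d$, and errors on it are probabilities under the process just described.

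**Step 2: the Yes case.** Let $\chi$ satisfy the system. For an arbitrary $x\in G_h^D$, evaluate the nodes from the leaves up. Suppose that the keys of a node have evaluated to $(u_i,s_i)$, and that its payloads have second components $t_i$.

- If $\chi_i(u_i)=1$ and $\chi_{i+1}(u_{i+1})=0$ for some $i$, the node evaluates to $t_i+s_i+s_{i+1}$ and selects the children in $O_i$.
- Otherwise it evaluates to $0$ and selects its three keys.

In both cases, keeping the values of the selected children fixed preserves both the selection and the result.

Let $F(x)$ be the set of $w$ leaves reached from the root by following selections. By induction from the leaves, $F$ is a selector and the evaluation of the root is constant on its cells. There are at most $2^DQ^w=m$ cells.

For each cell, take the $m^w$ boxes that fix both digits on the axes in $F(x)$, with second digits $x_j$, and leave the other axes free. Label them by the evaluation of the root. Together, these boxes form a dyadic partition of size at most $k$.

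For a sample point, $\chi$ satisfies every constraint drawn. By (5) and induction, every node evaluates to the value it was assigned. The error is therefore zero.

**Step 3: small partitions give small selectors.** From now on we are in the No case. Let $\Pi$ have size at most $k^{d^\alpha}\le m^r$, where $r=\lceil(w+1)d^\alpha\rceil$.

For $b\in[m]^D$ and $x\in G_h^D$, let $F_b(x)$ be the set of directions in which the box containing $X(b,x)$ ends at $b$. If $x'$ agrees with $x$ on $F_b(x)$, then $X(b,x')$ lies in the same box. In particular, $F_b$ is a selector.

For uniform $b$, a given box ends in at least $r+2$ directions with probability at most

$$\binom D{r+2}(2/m)^{r+2}\le3^Dm^{-r-2}.$$

A union bound over the boxes gives $\Pr(|F_b(x)|\ge r+2)\le3^D/m^2\le1/D$. Hence

$$E|F_b(x)|\le r+2\le5wd^\alpha.\tag{6}$$

**Step 4: carriers.** At each internal node, draw in addition a set $H$ of children, called the *carrier*. If the constraint is anchor $i$, then $H$ consists of one uniformly chosen element of $O_i$. If it is a triple, then $H=\{\pi_0,\pi_1,\pi_2\}$. In both cases, $H$ meets $O_i$ exactly once for each $i\in\Lambda$.

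There are two ways to generate $c$, $H$ and the values of the children at a node with value $a$.

- **(A)** Use (5), and draw $H$ given $c$, independently of the other draws.
- **(B)** Do the same with $0$ in place of $a$. Then add $a$ to the second component of each child in $H$.

Given $(c,H)$, both methods make $(s,t)$ uniform on the solutions of the equations $t_i+s_i+s_{i+1}=a$, $i\in\Lambda$. We may therefore use either method at each node without changing the joint law of constraints, carriers and values.

For a leaf $\nu$ put $L_\nu=\{\nu\}$. For an internal node with carrier $H$ put $L_\nu=\bigcup_{\tau\in H}L_\tau$. Induction gives the following property.

> If (B) is used throughout the subtree of $\nu$ and all its draws are fixed, then the leaf values below $\nu$ are a function of the value of $\nu$, and only the leaves in $L_\nu$ depend on that value.

Define

$$p_\nu=\Pr\big(F_b(x)\cap L_\nu\ne\emptyset\big).$$

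Use (B) everywhere, and fix $b$ and all draws except $Y$. The two labels produce vectors that differ only on $L_{\rm root}$. If $F_b(x)$ avoids $L_{\rm root}$ for one of them, then both points lie in the same box, and the conditional error is $1/2$. Consequently

$$1-2\,\mathrm{err}(\Pi)\le p_{\rm root}.\tag{7}$$

**Step 5: growth at each level.** We claim that every internal node $\nu$ satisfies

$$\sum_{\tau\text{ child of }\nu}p_\tau\ge(3+\eta/10)\,p_\nu.\tag{8}$$

Let $\ell$ be the depth of $\nu$. Use (A) at $\nu$ and (B) elsewhere. Condition on $b$, on $Y$, and on all draws except the constraint $c$ and the carrier $H$ at $\nu$. This fixes the value $a$ of $\nu$, its draws $s_i,t_i'$, all leaf values outside its subtree, and the sets $L_\tau$ of its children.

Any vector $z\in G_{\ell+1}^6$ of values for the children now determines a vector $x(z)$ of leaf values. Changing $z_\tau$ affects only the leaves in $L_\tau$. Put

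$$S(z)=\{\tau:\ F_b(x(z))\cap L_\tau\ne\emptyset\}.$$

If $z'$ agrees with $z$ on $S(z)$, then $x(z')$ agrees with $x(z)$ on $F_b(x(z))$, so $S(z')=S(z)$. Thus $S$ is a selector.

Let $z_c$ be the vector given by (5) for the constraint $c$. The events defining the $p_\tau$ occur for exactly $|S(z_c)|$ children. The event defining $p_\nu$ occurs exactly when $S(z_c)$ meets $H$. Lemma 3 below, averaged over the conditioning, gives (8).

The sum of $p_\nu$ over the leaves is $E|F_b(x)|$. Iterating (8) therefore yields

$$E|F_b(x)|\ge(3+\eta/10)^h\,p_{\rm root}=wD^{3\alpha}p_{\rm root}.$$

Combining this with (6) and (7), and using $D>d/6$, $6^{3\alpha}\le2$ and $d^\alpha\ge5$, we obtain

$$1-2\,\mathrm{err}(\Pi)\le5d^\alpha D^{-3\alpha}\le10d^{-2\alpha}\le2d^{-\alpha}.\qquad\square$$

The following lemma is the only part of this proof that uses the No case.

**Lemma 3.** *Consider a No system. Fix $a,s_i,t_i'\in G_\ell$, and let $z_c\in G_{\ell+1}^6$ be the vector of values given by (5). Draw $c\sim\mu$ and its carrier $H$. Then every selector $S$ on $G_{\ell+1}^6$ satisfies*

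$$E|S(z_c)|\ge(3+\eta/10)\Pr\big(S(z_c)\cap H\ne\emptyset\big).$$

*Proof.* If $S$ is empty at one point, it is empty everywhere and both sides vanish. Assume that it is nowhere empty. Write $S_c=S(z_c)$ and

$$W(c)=|S_c|-3\Pr(S_c\cap H\ne\emptyset\mid c).$$

It suffices to prove that $EW\ge\eta/10$.

For anchor $i$, we have $W(c)=|S_c\setminus O_i|\ge0$. For a triple, $W(c)=|S_c|-3$ if $S_c$ contains a payload, and $W(c)=|S_c|$ otherwise. Thus $W$ is integer-valued and at least $-2$. If some anchor has $W\ge1$, then

$$EW\ge\tfrac3{10}-\tfrac2{10}\ge\eta/10.$$

Otherwise, the family $\mathcal C=\{c:W(c)\le0\}$ contains the anchors. For $c\in\mathcal C$ put $I_c=\{i:\kappa_i\in S_c\}$. We check the hypotheses of Lemma 2.

For a triple in $\mathcal C$, the nonempty set $S_c$ contains a payload and has at most three elements. Hence $|I_c|\le2$.

The sets of anchors $i$ and $i+1$ lie in $O_i$ and $O_{i+1}$ respectively, and $O_i\cap O_{i+1}=\{\kappa_{i+1}\}$. By (4), two nonempty values of $S$ cannot be disjoint, so both sets contain $\kappa_{i+1}$. It follows that anchor $i$ has $I_c=\{i,i+1\}$.

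Finally, if $c\in\mathcal C$ and $\pi_i\in S_c$, then $i$ belongs to the list of $c$. The value of this payload is $(0,a-s_i-s_{i+1})$, which does not depend on $c$. The second components of the keys do not depend on $c$ either. So if $c,c'\in\mathcal C$ have the same names on $I_c\cap I_{c'}$, then $z_c$ and $z_{c'}$ agree on $S_c\cap S_{c'}$. By (4), $I_c=I_{c'}$.

Lemma 2 now has two consequences. First, $S_c$ contains two keys and a payload for every triple in $\mathcal C$, so $W\ge0$ everywhere. Second, some coloring satisfies all of $\mathcal C$. Since the system is a No instance, at least $\eta q$ triples lie outside $\mathcal C$. Each has $W\ge1$ and probability $1/(10q)$, which gives $EW\ge\eta/10$. □

### Proof of Theorem 3

**Part 1.** There are at most $(2k)^d$ dyadic boxes with all sides at least $1/k$. The number of candidate labeled partitions is therefore at most $M=(2(2k)^d+1)^k$. Return any candidate consistent with the sample. Its risk exceeds $t$ with probability at most $Me^{-nt}$, so its expected risk is at most $(1+\log M)/n=O(k\log k/n)$.

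**Part 2.** Take $K=\lceil\log_2k\rceil$. The target is constant on the grid cells of side $2^{-K}$. By Proposition 1, it is represented exactly by a dyadic tree of size $k'=O(K^dk^{(d+1)/3})$.

For noiseless labels, the oracle inequality of [4, Section 3.1, case (1)] gives the following. If $\gamma=c_d/n$ for a sufficiently large constant $c_d\ge1$, and some dyadic tree of resolution $K$ and size $k'$ has zero risk, then ODT has expected risk at most $4\gamma k'+C/n$. This proves (3) for every $a>(d+1)/3$. Comparison with the one-leaf tree in (2) shows that ODT returns at most $1+1/(2\gamma)\le n$ boxes.

**Part 3.** We use the standard passage from learning to optimization [20]. In both reductions, the Yes partition has all sides at least $1/k$. The uniform distribution on the constructed sample then belongs to $\mathcal P_k$. By adding unused names, we can make $k$ larger than any given constant.

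Suppose that a polynomial-time estimator achieves $a<4/3$. Choose $0<\varepsilon<1/3$ with $a<4/3-2\varepsilon$, and take an instance of Theorem 1. Run the estimator on $n=\lfloor k^{4/3-\varepsilon}\rfloor$ independent draws from its sample. Accept if the output has error less than $k^{-\varepsilon}$ on the entire sample.

In the Yes case, (3) and Markov's inequality show that we accept with probability at least $2/3$ for large $k$. In the No case we never accept, because the output has at most $n$ boxes. Hence NP = RP.

For $d\ge d_0$ and $a<d^\alpha$, apply the same argument to Theorem 2, with $n=\lfloor k^{d^\alpha}\rfloor$ and acceptance threshold $1/4$. □
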